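\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\EE{\mathbb{E}}
\def\Acal{\mathcal{A}}\def\Bcal{\mathcal{B}}\def\Ccal{\mathcal{C}}
\def\Dcal{\mathcal{D}}\def\Fcal{\mathcal{F}}\def\Mcal{\mathcal{M}}
\def\Pcal{\mathcal{P}}\def\Scal{\mathcal{S}}\def\Wcal{\mathcal{W}}
\def\eps{\varepsilon}
\def\data{N^{(n)},Z^{(n)}}

\title{\bf Gaussian Process Methods for Intensity Estimation with Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
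We consider Bayesian estimation of the intensity of a point process driven by $d$ covariates and observed on a window of volume $n$. For every covariate field and every smoothness $\beta>0$, we identify the minimax rate in $L^1$-distance as an explicit functional of the covariate values, and we construct a Gaussian prior whose posterior attains it up to constants. No stationarity, ergodicity or distributional assumption on the covariates is involved. We also show that the rescaled Gaussian priors of Dolmeta and Giordano contract in $L^p$, $1\le p\le2$, at rate $n^{-\beta/(2\beta+d)}+\tau_n^{\beta/d+1/p-1/2}$, where $\tau_n$ is the speed in the mean ergodic theorem for the covariates. Neither exponent can be improved.
\end{abstract}

\noindent\textbf{Keywords.} Cox process; Gaussian prior; minimax rate; occupation measure; posterior contraction

\tableofcontents

\section{Introduction}

Point patterns are often recorded together with spatial covariates, and one would like to learn how the covariates affect the frequency of the points \cite{BCST12}. A standard description is a Cox process \cite{C55} with intensity $\rho(Z(x))$ at location $x$, where $Z$ is the observed covariate field and $\rho$ is unknown. The function $\rho$ can be learnt only near values that $Z$ takes in the observation window, so the attainable accuracy depends on how $Z$ explores its range.

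Parametric analyses commonly use log-linear intensities \cite{MSW98}. On the nonparametric side, Guan \cite{G08} proved that kernel estimators are consistent on growing windows when the covariates are stationary and weakly dependent.

The Bayesian theory began with Giordano, Kirichenko and Rousseau \cite{GKR23}. For $\beta$-smooth intensities, they obtained the $L^1$-contraction rate $n^{-\beta/(2\beta+d)}$ with Gaussian covariates and truncated wavelet priors, and they also treated covariates built on Poisson tessellations. Dolmeta and Giordano \cite[Theorem 3]{DG25} proved the same rate for rescaled Gaussian priors with a Sobolev reproducing kernel Hilbert space (RKHS), when the covariates are stationary Gaussian fields with integrable covariances. Their later paper \cite{DG26} adds Besov--Laplace priors and allows any stationary field whose spatial averages satisfy a sub-Gaussian concentration inequality. All these results for Gaussian priors rest on exponential concentration properties of the covariates.

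In this paper we remove the assumptions on the covariates altogether. Theorem \ref{Theo:All} exhibits a quantity $\xi_n$, computed from the observed covariates, which is the minimax $L^1$-rate for every field $Z$ and every $\beta>0$. It is attained by the posterior of a covariate-dependent Gaussian prior. Thus, for any given field, this posterior achieves every rate that some estimator achieves. In the setting of \cite{DG25}, $\xi_n$ is of order $n^{-\beta/(2\beta+d)}$.

Our second result, Theorem \ref{Theo:Resc}, keeps the priors of \cite{DG25} and contains the main theorem of that paper. It requires only a first moment bound on spatial averages of the covariates, strengthens the loss from $L^1$ to $L^2$, and covers all $\beta>d/2$. A matching lower bound locates the exact ergodic speed below which the usual rate can be lost.

The proofs draw on several earlier ideas. Krieg and Sonnleitner \cite{KS20} characterised the quality of an arbitrary point set for \emph{noiseless} recovery through an integral of its distance function, using polynomial reproduction on cubes of varying size. The rate $\xi_n$ and Lemma \ref{Lem:Sampling} are analogues for noisy data and occupation measures. Local bandwidths determined by the design appear in univariate regression in \cite{Ga09,SZ24}, under regularity conditions on the design. A variational formula for design-specific minimax risks over ellipsoids in linear models is given in \cite{PWX24}. Covariate-dependent partitions underlie the P\'olya tree priors of \cite{GKR23}. That slowly mixing covariates need not slow down least squares regression is known from \cite{ZT22,DM24}.

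The results are stated in Section \ref{Sec:Results}, discussed in Section \ref{Sec:Discussion} and proved in Section \ref{Sec:Proofs}.

\section{Posterior contraction rates under arbitrary covariates}
\label{Sec:Results}

\subsection{Observation model}

Let $I:=[0,1]^d$ and write $|A|$ for Lebesgue measure. The covariates form a jointly measurable random field $Z=(Z(x),\ x\in\R^D)$ with values in $I$, possibly deterministic. The window $\Wcal_n\subset\R^D$ is any Borel set of volume $n\in\N$. We observe the restriction $Z^{(n)}$ of $Z$ to $\Wcal_n$ and a point process $N^{(n)}$ on $\Wcal_n$ which, given $Z^{(n)}$, is Poisson with intensity $\rho(Z(x))$.

The occupation measure of the covariates is the probability measure
$$
\mu_n(A):=\frac1n\,|\{x\in\Wcal_n:Z(x)\in A\}|,\qquad A\subseteq I.
$$
Given $Z^{(n)}$, the covariate values at the observed points form a Poisson process $Y_n$ on $I$ with mean measure $n\rho\,d\mu_n$. Up to an additive constant, the log-likelihood is
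\begin{equation}\label{Eq:Lik}
l_n(\rho)=\int_I\log\rho\,dY_n-n\int_I\rho\,d\mu_n .
\end{equation}
We write $P^{(n)}_\rho,E^{(n)}_\rho$ for the law of $(\data)$ and its expectation, and $P^Z_\rho,E^Z_\rho$ for their versions conditional on $Z^{(n)}$.

Fix $\beta>0$ and set $m:=\lfloor\beta\rfloor+1$ and $\eps_n:=n^{-\beta/(2\beta+d)}$. Let $H^\beta$ be the Sobolev space on $I$. Let $\Ccal^\beta$ be the H\"older--Zygmund space of continuous functions with finite norm
$$
\|f\|_{\Ccal^\beta}:=\|f\|_\infty+\sup\big\{|y|^{-\beta}|\Delta_y^mf(z)|:\ y\ne0,\ z\in I,\ z+my\in I\big\},
$$
where $\Delta_y^m$ is the $m$-th difference with step $y$. It equals the H\"older space $C^\beta$ for non-integer $\beta$, and contains it otherwise. The norms $\|\cdot\|_{L^p}$ refer to Lebesgue measure on $I$.

\subsection{Assumptions on the covariates}

Our first result assumes nothing about $Z$, whose effect is measured as follows. Let $\Dcal_j$, $j\ge0$, be the partition of $I$ into dyadic cubes of side $2^{-j}$, taken half-open except along the upper faces of $I$. Write $\ell_Q$ for the side of $Q$. We call a dyadic cube \emph{sparse} if
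$$
n\mu_n(Q)<\ell_Q^{-2\beta}.
$$
Dyadic subcubes of a sparse cube are sparse, and so are all sufficiently small cubes. Let $h_n(z)$ be the side of the largest sparse cube containing $z$, and define
\begin{equation}\label{Eq:Xi}
\xi_n:=\int_I h_n(z)^\beta\,dz .
\end{equation}

Our second result uses a quantitative form of the mean ergodic theorem.

\begin{condition}\label{Cond:Erg}
There are $b\in(0,1]$, a probability measure $\nu$ on $I$ and numbers $\tau_n>0$ such that, for all $n$ and all Borel sets $A\subseteq I$,
$$
\nu(A)\ge b|A|,\qquad E|\mu_n(A)-\nu(A)|\le\tau_n .
$$
\end{condition}

Only pairs of locations are needed to check the second inequality. Suppose that $Z(x)\sim\nu$ for all $x$, and let
$$
\alpha(x,y):=\sup_{A,A'}\big|\Pr(Z(x)\in A,\ Z(y)\in A')-\nu(A)\nu(A')\big|.
$$
The variance of $\mu_n(A)$ is at most $n^{-2}\int_{\Wcal_n}\int_{\Wcal_n}\alpha(x,y)\,dx\,dy$. Hence one can take $\tau_n\lesssim n^{-1/2}$ if $\sup_x\int\alpha(x,y)\,dy<\infty$. Similarly, for $0<a<1/2$,
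\begin{equation}\label{Eq:TwoPoint}
\alpha(x,y)\lesssim(1+|x-y|)^{-2aD}\quad\text{allows}\quad\tau_n\lesssim n^{-a}.
\end{equation}

In \cite{DG25}, $Z$ is obtained by applying the normal distribution function to $d$ independent standardised stationary Gaussian fields with integrable covariances $K_1,\dots,K_d$. Then $\nu$ is uniform, and the Hermite expansion (Gebelein's inequality) gives $\alpha(x,y)\le\max_i|K_i(x-y)|$. So Condition \ref{Cond:Erg} holds with $b=1$ and $\tau_n\lesssim n^{-1/2}$, whatever the shape of the window.

\subsection{Prior specification}
\label{Sec:Priors}

\paragraph{Rescaled priors.} These are the priors of \cite{DG25}, without the requirement of differentiable sample paths.

\begin{condition}\label{Cond:GP}
We have $\beta>d/2$, and $\tilde\Pi$ is a centred Gaussian Borel probability measure on $C(I)$ whose RKHS is $H^\beta$, with an equivalent norm. The link $\eta:\R\to(0,\infty)$ is continuously differentiable with $\eta'>0$.
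\end{condition}

Mat\'ern processes with the exponential or the sigmoid link are examples. For $\tilde W\sim\tilde\Pi$, let $\tilde\Pi_n$ be the law of $w=\tilde W/(\sqrt n\eps_n)$, and let $\Pi_n$ be the law of $\rho=\eta\circ w$.

\paragraph{A stratified prior.} The second prior is defined for all $\beta>0$. It depends on $Z^{(n)}$, whose law does not involve $\rho$, and it does not depend on the points.

Let $\Pcal$ be the space of polynomials of total degree less than $m$, and let $s:=\dim\Pcal$. Choose $y_1,\dots,y_s\in I$ such that the values $P(y_i)$ determine $P\in\Pcal$. Both $\sup_I|P|$ and $\sup_I|\nabla P|$ are bounded by a multiple of $\max_i|P(y_i)|$, so the first bound survives small perturbations of the $y_i$. By scaling, there are $k\in\N$ and $\Lambda\ge1$, depending only on $d$ and $m$, such that every dyadic cube $Q$ has distinct dyadic subcubes $Q_1,\dots,Q_s$ of side $2^{-k}\ell_Q$ with
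\begin{equation}\label{Eq:Norming}
\sup_Q|P|\le\Lambda\max_{i\le s}|P(z_i)|\qquad\text{for all }P\in\Pcal\text{ and all }z_i\in Q_i .
\end{equation}

Let $\Bcal$ be a family of dyadic cubes, each of which has a child in $\Bcal$. Consider the dyadic cubes $Q$ that contain some $Q^*\in\Bcal$ of side $2^{-k-1}\ell_Q$, and let $\Scal(\Bcal)$ consist of the maximal ones. The definition gives two properties.
\begin{itemize}
\item[(S1)] The cubes of $\Scal(\Bcal)$ are disjoint, and every member of $\Bcal$ lies in one of them.
\item[(S2)] If $Q\in\Scal(\Bcal)$ and $Q\ne I$, then $Q_1,\dots,Q_s\notin\Bcal$, since otherwise the parent of $Q$ would qualify.
\end{itemize}

Let $\Scal_n$ be the family obtained from the sparse cubes. It is a finite partition of $I$. If $\Scal_n=\{I\}$, in which case $\xi_n$ is bounded away from zero, set $W:=0$. Otherwise, split each $Q\in\Scal_n$ in two steps.

First, (S2) gives $n\mu_n(Q_i)\ge\ell_Q^{-2\beta}$. Choose Borel sets $E_i\subseteq Q_i$ such that
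\begin{equation}\label{Eq:Anchors}
n\mu_n(E_i)\ge\ell_Q^{-2\beta},\qquad\text{and either $E_i$ is a single point or }n\mu_n(E_i)\le2\ell_Q^{-2\beta}.
\end{equation}
This is possible. If no point of $Q_i$ has $n\mu_n$-mass at least $\ell_Q^{-2\beta}$, then neither does any sufficiently small dyadic subcube of $Q_i$, and such subcubes can be added one at a time.

Second, let $g_n$ be a density of the absolutely continuous part of $n\mu_n$, set equal to $\infty$ on a Lebesgue null set carrying the singular part. With $u_Q:=\ell_Q^{-2\beta-d}$, define the strata
\begin{align*}
A_{Q,0}&:=E_1\cup\dots\cup E_s\cup\{z\in Q:g_n(z)<2u_Q\},\\
A_{Q,j}&:=\{z\in Q\setminus A_{Q,0}:2^ju_Q\le g_n(z)<2^{j+1}u_Q\},\qquad j\ge1,\\
A_{Q,\infty}&:=\{z\in Q\setminus A_{Q,0}:g_n(z)=\infty\}.
\end{align*}
Fix a basis $\phi=(\phi_1,\dots,\phi_s)$ of $\Pcal$ with Euclidean norm $|\phi|\le1$ on $I$, and let $\phi_Q$ be its copy translated and rescaled to $Q$. Set
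$$
W(z):=\theta_{Q,j}\cdot\phi_Q(z),\qquad z\in A_{Q,j},
$$
where the $\theta_{Q,j}$ are independent standard Gaussian vectors in $\R^s$. Then $W$ is a centred Gaussian process, and $\Pi_n^*$ denotes the law of $\rho=e^W$. Since $W$ has variance at most one, $\int\rho\,d\mu_n$ is almost surely finite and the posterior is well defined.

The sets $E_i$ supply just enough data to extrapolate into the rarely visited part of $Q$. The other strata stop heavily visited covariate values from distorting this extrapolation.

\subsection{Main results}

\begin{theorem}\label{Theo:All}
Let $\beta,R>0$, and let $Z$ be any covariate field. Write $\rho_0=e^{w_0}$, with suprema taken over $\|w_0\|_{\Ccal^\beta}\le R$.
\begin{itemize}
\item[(i)] For each $\delta>0$ there is $M=M(\delta,d,\beta,R)$ such that, for all $n$ and every realisation of $Z^{(n)}$,
$$
\sup_{w_0}E^Z_{\rho_0}\Big[\Pi_n^*\big(\rho:\|\rho-\rho_0\|_{L^1}>M\xi_n\,\big|\,\data\big)\Big]\le\delta .
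$$
\item[(ii)] There is $c=c(d,\beta,R)>0$ such that, for all $n$, all $t>0$ and every estimator $\hat\rho$ based on $(\data)$,
$$
\sup_{w_0}P^{(n)}_{\rho_0}\big(\|\hat\rho-\rho_0\|_{L^1}\ge ct\big)\ge\tfrac17\Pr(\xi_n\ge t).
$$
\item[(iii)] Always $\xi_n\gtrsim\eps_n$. If Condition \ref{Cond:Erg} holds with $\tau_n\lesssim n^{-1/2}$, then $\Pr(\xi_n\le C\eps_n)\to1$ for some constant $C$.
\end{itemize}
\end{theorem}

Suppose that, for a given field, some sequence of estimators has $L^1$-error $O_P(t_n)$ uniformly over the ball. Then $\xi_n=O_P(t_n)$ by (ii). By (i), the posterior contracts at rate $M_nt_n$ for every $M_n\to\infty$ (in outer probability, if the strata are not selected measurably). In particular, $\xi_n=O_P(\eps_n)$ is necessary and sufficient for the usual rate to be attainable. By (iii), it holds for the covariates of \cite{DG25} at every $\beta>0$.

We next turn to the rescaled priors.

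\begin{theorem}\label{Theo:Resc}
Assume Condition \ref{Cond:GP}. Let $R>0$, $p\in[1,2]$ and $\gamma:=\beta/d+1/p-1/2$. Write $\rho_0=\eta\circ w_0$, with suprema taken over $\|w_0\|_{H^\beta}\le R$.
\begin{itemize}
\item[(i)] Under Condition \ref{Cond:Erg}, there are $M,C$, depending only on $d,\beta,R,b,\eta,\tilde\Pi$, such that for all $n$ and all $K\ge1$,
$$
\sup_{w_0}E^{(n)}_{\rho_0}\Big[\Pi_n\big(\rho:\|\rho-\rho_0\|_{L^p}>M(\eps_n+(K\tau_n)^\gamma)\,\big|\,\data\big)\Big]\le Ce^{-n\eps_n^2}+\frac CK .
$$
\item[(ii)] Let $\Wcal_n=[-n^{1/D}/2,n^{1/D}/2]^D$ and $0<a<1/2$. There is a stationary ergodic field with uniform marginals that satisfies Condition \ref{Cond:Erg} with $\tau_n\lesssim n^{-a}$ and for which, with some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\hat\rho}\ \sup_{w_0}P^{(n)}_{\rho_0}\big(\|\hat\rho-\rho_0\|_{L^p}\ge c(\eps_n+n^{-a\gamma})\big)>0 .
$$
\end{itemize}
\end{theorem}

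When $\tau_n\simeq n^{-a}$, the two terms balance at $a_p:=\beta/(\gamma(2\beta+d))$. In particular,
$$
a_1=\frac{2\beta d}{(2\beta+d)^2}<\frac14,\qquad a_2=\frac d{2\beta+d}<\frac12 .
$$
For $a>a_p$, taking $K=\eps_n^{1/\gamma}/\tau_n\to\infty$ shows that the posterior mass outside the $L^p$-ball of radius $2M\eps_n$ vanishes. For $a<a_p$, there is a field for which no estimator attains the rate $\eps_n$.

The covariates of \cite{DG25} have $a=1/2$. So \cite[Theorem 3]{DG25} follows, now in $L^2$, uniformly over Sobolev balls and with no H\"older assumption. The $C^1$-support required in \cite{DG25,DG26} forces $H^\beta\subset C^1$, that is, $\beta>1+d/2$. Our range $\beta>d/2$ is the whole range in which priors with this RKHS exist on $C(I)$.

\begin{remark}\label{Rem:Fail}
The prior $\Pi_n$ cannot replace $\Pi_n^*$ in Theorem \ref{Theo:All}. Let $v_n:=\sqrt n\eps_n$, and take deterministic covariates with $n\mu_n=v_n\,dz+(n-v_n)\delta_0$. Then $\xi_n\le v_n^{-\beta/(2\beta+d)}$ decays polynomially. Yet the posterior of $\Pi_n$, with $\eta=\exp$, is inconsistent at $w_0(z)=z_1$. This is shown at the end of Section \ref{Sec:Proofs}.
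\end{remark}

\section{Concluding discussion}
\label{Sec:Discussion}

In $L^1$-loss, the covariates affect the difficulty of the problem only through the number \eqref{Eq:Xi}, and a Gaussian posterior is optimal for each field separately. The simpler rescaled priors are optimal in the worst case over fields with a given polynomial ergodic speed, and they do not need to know that speed. Particular fields may allow better rates than this worst case.

Some limitations remain. Both priors use $\beta$, and we do not address adaptation. The prior $\Pi_n^*$ has discontinuous draws and is designed for optimality up to constants, which may be large. For instance, the points falling in the null strata $A_{Q,\infty}$ have no effect on the posterior as a law on $L^1$. It would be useful to find a prior with smooth draws and the same guarantee. Finally, \cite{DG26} also covers marginal densities that are not bounded below, in the correspondingly weighted $L^1$-loss. Theorem \ref{Theo:All} applies to such fields, but it concerns the unweighted loss.

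\section{Proofs}
\label{Sec:Proofs}

Constants denoted by $C$ or implicit in $\lesssim$ never depend on $n$, on the realisation of $Z$, or on the choice of $w_0$ in the relevant ball.

Write $\|f\|_Q:=\sup_Q|f|$ and $e_Q(f):=\inf_{P\in\Pcal}\|f-P\|_Q$. By \eqref{Eq:Norming} and the triangle inequality,
\begin{equation}\label{Eq:Local}
\|f\|_Q\le\Lambda\max_{i\le s}|f(z_i)|+(1+\Lambda)e_Q(f),\qquad f\in C(I),\quad z_i\in Q_i .
\end{equation}
We use two classical approximation bounds:
\begin{equation}\label{Eq:Approx}
e_Q(f)\lesssim\ell_Q^\beta\|f\|_{\Ccal^\beta},\qquad\qquad
\sum_{Q\in\Scal}\ell_Q^{d-2\beta}e_Q(f)^2\lesssim\|f\|_{H^\beta}^2 .
\end{equation}
The first is Whitney's inequality \cite{DL04}. The second holds for $\beta>d/2$ and any family $\Scal$ of disjoint dyadic cubes. Indeed, the Bramble--Hilbert lemma (see \cite{DS80} for fractional orders), Sobolev embedding and scaling give $e_Q(f)\lesssim\ell_Q^{\beta-d/2}|f|_{H^\beta(Q)}$, and the squared Sobolev--Slobodeckij seminorm is superadditive over disjoint sets.

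We also use Bernstein's inequality for a Poisson process $Y$ with finite mean measure $\pi$ \cite{RB03}. For bounded $g$ and $x>0$,
\begin{equation}\label{Eq:Bern}
\Pr\Big(\Big|\int g\,d(Y-\pi)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\int g^2d\pi+2\|g\|_\infty x/3}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{Theo:All}}

We start with a bound for a misspecified finite-dimensional Poisson model. It is uniform over all design measures and has no logarithmic factor. Let $\chi(x):=e^x-1-x$. For $x\in\R$ and $0<u\le1$,
\begin{equation}\label{Eq:Chi}
x^2\le(2+|x|)\chi(x),\qquad\qquad|e^x-1|\le u+3\chi(x)/u .
\end{equation}
The first inequality is clear for $x\ge0$. For $x=-y<0$ it reads $(2+y)e^{-y}\ge2-y$, which follows by differentiation. For the second, use $|e^x-1|\le2|x|\le u+x^2/u$ when $|x|\le1$, and $|e^x-1|\le3\chi(x)$ when $|x|\ge1$.

\begin{lemma}\label{Lem:Finite}
Let $\lambda$ be a finite measure on a Borel set $A$. Let $\varphi:A\to\R^s$ and $w_0:A\to\R$ be measurable, with $|\varphi|\le1$ and $|w_0|\le R$. Let $Y$ be Poisson with mean measure $e^{w_0}d\lambda$. Given $Y$, draw $\theta$ from the posterior for the model $e^{\theta\cdot\varphi}d\lambda$ with a standard Gaussian prior, and write $\EE$ for the joint expectation. For $|\theta^*|\le R$, put
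\begin{gather*}
B:=\|\theta^*\cdot\varphi-w_0\|_{L^2(\lambda)},\qquad
\|v\|_*^2:=|v|^2+\|v\cdot\varphi\|_{L^2(\lambda)}^2,\\
G(\theta):=\tfrac12|\theta|^2+\int_Ae^{w_0}\chi(\theta\cdot\varphi-w_0)\,d\lambda .
\end{gather*}
Then, for each $t\ge1$, with constants depending only on $s,R,t$,
$$
\|\theta-\theta^*\|_*\le C(1+G(\theta))^{3/4}+B,\qquad\qquad\EE[G(\theta)^t]\le C(1+B^2)^t .
$$
\end{lemma}

\begin{proof}
For every $\theta\in\R^s$ we have $|\theta|\le\sqrt{2G}$, and \eqref{Eq:Chi} gives
$$
\|\theta\cdot\varphi-w_0\|_{L^2(\lambda)}^2\le e^R(2+R+|\theta|)\,G\le C(1+G)^{3/2}.
$$
The first claim follows by the triangle inequality.

Let $\zeta:=\int\varphi\,(dY-e^{w_0}d\lambda)$. The posterior density is proportional to $\exp(-G(\theta)+\zeta\cdot(\theta-\theta^*))$. Put $X:=\sup_{\|v\|_*\le1}\zeta\cdot v$. If $v_1,\dots,v_s$ is an orthonormal basis for $\|\cdot\|_*$, then $X^2=\sum_i(\zeta\cdot v_i)^2$. Each function $v_i\cdot\varphi$ has supremum norm and $L^2(\lambda)$-norm at most one. So \eqref{Eq:Bern} bounds each moment of $X$ in terms of $s$ and $R$ alone.

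Set $V:=1+X^4+B^2$. The first claim and Young's inequality give, for all $\theta$,
$$
|\zeta\cdot(\theta-\theta^*)|\le G/4+CV,\qquad\qquad\|\theta-\theta^*\|_*\le G/2+CV .
$$
On the ellipsoid $\mathcal E:=\{\|\theta-\theta^*\|_*\le1\}$ we have $|\theta|\le R+1$. There, $\theta\cdot\varphi-w_0$ is bounded by $2R+1$ and has $L^2(\lambda)$-norm at most $1+B$, so $G\le CV$. Restricting the normalising integral of the posterior to $\mathcal E$, we obtain
$$
\EE[e^{G/4}\mid Y]\le\frac{e^{CV}}{|\mathcal E|}\int e^{-G(\theta)/2}d\theta
\le\frac{e^{C'V}}{|\mathcal E|}\int e^{-\|v\|_*}dv=s!\,e^{C'V}.
$$
Hence the posterior probability of $\{G>C''V+x\}$ is at most $e^{-x/4}$ for all $x>0$. It follows that $\EE[G^t\mid Y]\le CV^t$, and we conclude by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:All}(i)]
Each $Q\in\Scal_n$ contains a sparse cube $Q^*$ of side $2^{-k-1}\ell_Q$, and $h_n\ge\ell_{Q^*}$ on $Q^*$. Therefore
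\begin{equation}\label{Eq:SumXi}
\sum_{Q\in\Scal_n}\ell_Q^\beta|Q|\le2^{(k+1)(\beta+d)}\xi_n .
\end{equation}
If $\Scal_n=\{I\}$, then $\xi_n\gtrsim1$ and $\|1-\rho_0\|_{L^1}\le e^R$, so the claim holds. Assume from now on that $\Scal_n\ne\{I\}$.

The prior and the likelihood \eqref{Eq:Lik} factorise over the strata. Thus the marginal posterior of $\theta_{Q,j}$ is that of Lemma \ref{Lem:Finite}, with $\varphi=\phi_Q$ and $\lambda$ the restriction of $n\mu_n$ to $A_{Q,j}$. Let $\EE$ denote expectation over the points and a posterior draw, given $Z^{(n)}$.

Fix $Q\in\Scal_n$ and pick $z_i\in E_i$. By \eqref{Eq:Norming} and a dimension count, there is a polynomial $P^*=\theta^*\cdot\phi_Q$ that agrees with $w_0$ at $z_1,\dots,z_s$. Applying \eqref{Eq:Local} to $P^*-w_0$ and using \eqref{Eq:Approx},
\begin{equation}\label{Eq:Pstar}
\|P^*-w_0\|_Q\lesssim\ell_Q^\beta .
\end{equation}
In particular $|\theta^*|\lesssim1$. We use this $\theta^*$ on every stratum of $Q$, enlarging $R$ in the lemma accordingly.

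\smallskip\noindent\emph{The stratum $A_{Q,0}$.} The function $P^*-w_0$ vanishes on those $E_i$ that are single points. The rest of the stratum has $\lambda$-mass at most $(2s+2)\ell_Q^{-2\beta}$. Hence $B\lesssim1$ by \eqref{Eq:Pstar}. Moreover, by \eqref{Eq:Norming} and \eqref{Eq:Anchors}, every $P\in\Pcal$ satisfies
$$
\|P\|_Q\le\Lambda\max_i\inf_{E_i}|P|\le\Lambda\ell_Q^\beta\|P\|_{L^2(\lambda)} .
$$
Therefore $T_Q:=\|\theta_{Q,0}\cdot\phi_Q-w_0\|_Q\lesssim\ell_Q^\beta(1+\|\theta_{Q,0}-\theta^*\|_*)$. Lemma \ref{Lem:Finite} now gives $\EE T_Q^t\lesssim\ell_Q^{\beta t}$ for each fixed $t\ge1$. We use this with $t=1$ and with $t=t_0:=\max(1,d/\beta)$. By \eqref{Eq:SumXi},
\begin{equation}\label{Eq:Zero}
\EE\sum_{Q\in\Scal_n}|Q|T_Q\lesssim\xi_n,\qquad\qquad
\EE\max_{Q\in\Scal_n}T_Q^{t_0}\lesssim\sum_{Q\in\Scal_n}\ell_Q^d=1 .
\end{equation}

\smallskip\noindent\emph{The strata $A=A_{Q,j}$ with $1\le j<\infty$.} Here $2^ju_Q\,dz\le d\lambda\le2^{j+1}u_Q\,dz$. So $B^2\lesssim\ell_Q^{2\beta}2^ju_Q|A|$ by \eqref{Eq:Pstar}. The second inequality in \eqref{Eq:Chi}, with $u=\ell_Q^\beta$, and Lemma \ref{Lem:Finite} give
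$$
\EE\int_A|\rho-\rho_0|\,dz\le e^R\ell_Q^\beta|A|+\frac{3\,\EE G}{\ell_Q^\beta\,2^ju_Q}\lesssim\ell_Q^\beta\big(|A|+2^{-j}|Q|\big).
$$
Let $T'$ be the integral of $|\rho-\rho_0|$ over all such strata. Summing over $j$ and $Q$ and using \eqref{Eq:SumXi}, we get $\EE T'\lesssim\xi_n$.

\smallskip
The strata $A_{Q,\infty}$ are Lebesgue null. Hence
$$
\|\rho-\rho_0\|_{L^1}\le e^{R+\max_QT_Q}\sum_{Q\in\Scal_n}|Q|T_Q+T' .
$$
Markov's inequality, applied to $T'$ and to the two variables in \eqref{Eq:Zero} at level $\delta/3$ each, completes the proof.
\end{proof}

The lower bounds use Assouad's method. Fix a smooth function $0\le\psi\le1$, not identically zero, with compact support in $(0,1)^d$. Let $\psi_Q$ be its copy translated and rescaled to a cube $Q$.

\begin{lemma}\label{Lem:Assouad}
Let $\beta>0$, let $\eta$ be a link as in Condition \ref{Cond:GP}, and let $\Acal$ be a family of dyadic cubes. For independent uniform $\sigma_Q\in\{0,1\}$, put
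$$
w_\sigma:=c_0\sum_{Q\in\Acal}\sigma_Q\ell_Q^\beta\psi_Q,\qquad\rho_\sigma:=\eta\circ w_\sigma .
$$
For every $c_0>0$ below a threshold depending on $\beta$ and $\eta$, there is $c=c(c_0,\eta,\psi)>0$ with the following property. For every realisation of $Z^{(n)}$, every finite family $\Mcal\subseteq\Acal$ of disjoint sparse cubes and every estimator $\hat\rho$,
$$
E_\sigma P^Z_{\rho_\sigma}\Big(\|\hat\rho-\rho_\sigma\|_{L^1}\ge c\sum_{Q\in\Mcal}\ell_Q^{\beta+d}\Big)\ge\frac17 .
$$
\end{lemma}

\begin{proof}
For $c_0\le1-2^{-\beta}$ we have $0\le w_\sigma\le1$. Condition on the coordinates of $\sigma$ outside $\Mcal$. The restriction of $\rho_\sigma$ to $Q\in\Mcal$ then depends on $\sigma_Q$ alone.

Let $\rho,\rho'$ correspond to two values of $\sigma$ that differ only at $Q\in\Mcal$. Then $|\rho-\rho'|\simeq c_0\ell_Q^\beta\psi_Q$. The Kullback--Leibler divergence between $P_\rho^Z$ and $P^Z_{\rho'}$ is at most
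$$
n\int\frac{(\rho-\rho')^2}{\rho'}\,d\mu_n\lesssim c_0^2\,\ell_Q^{2\beta}\,n\mu_n(Q)\le c_0^2 .
$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. So every estimator of $\sigma_Q$ errs with probability at least $1/4$.

Let $\hat\sigma_Q$ select the candidate closer to $\hat\rho$ in $L^1(Q)$. Put $S:=\sum_{\Mcal}\ell_Q^{\beta+d}$ and $T:=\sum_{\Mcal}\ell_Q^{\beta+d}\mathbf 1\{\hat\sigma_Q\ne\sigma_Q\}$. Then $\|\hat\rho-\rho_\sigma\|_{L^1}\gtrsim c_0T$. Since $T\le S$ and $ET\ge S/4$, we have $\Pr(T\ge S/8)\ge1/7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:All}(ii)]
Let $\Acal$ consist of all dyadic cubes. The bumps at any one level have disjoint supports, so
$$
|\Delta_y^mw_\sigma|\lesssim c_0\sum_{j\ge0}2^{-j\beta}\min\{1,(2^j|y|)^m\}\lesssim c_0|y|^\beta .
$$
Thus $\|w_\sigma\|_{\Ccal^\beta}\le R$ for small $c_0$. Apply Lemma \ref{Lem:Assouad} with $\Mcal$ the family of maximal sparse cubes, for which $\sum_{\Mcal}\ell_Q^{\beta+d}=\xi_n$. The law of $w_\sigma$ does not depend on $Z$. Integrating over the event $\{\xi_n\ge t\}$ therefore gives
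$$
E_\sigma P^{(n)}_{\rho_\sigma}\big(\|\hat\rho-\rho_\sigma\|_{L^1}\ge ct\big)\ge\tfrac17\Pr(\xi_n\ge t).\qedhere
$$
\end{proof}

Under Condition \ref{Cond:Erg}, define
$$
\Bcal_n:=\{Q\text{ dyadic}:\mu_n(Q)<b|Q|/2\},\qquad\kappa_j:=\#(\Bcal_n\cap\Dcal_j).
$$
The next bound uses random signs to treat all cells of a partition at once, a device found in \cite[Chapter 1]{R17}.

\begin{lemma}\label{Lem:Count}
Under Condition \ref{Cond:Erg}, $E\sqrt{\kappa_j}\le6b^{-1}2^{jd}\tau_n$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Put $x_Q:=\mu_n(Q)-\nu(Q)$ for $Q\in\Dcal_j$. If $Q\in\Bcal_n$, then $|x_Q|\ge b2^{-jd}/2$. For signs $\sigma_Q=\pm1$ we have $\sum_Q\sigma_Qx_Q=2(\mu_n-\nu)(A_\sigma)$, where $A_\sigma$ is the union of the cubes with positive sign. Taking independent fair signs, Khintchine's inequality gives
$$
\tfrac b2\,2^{-jd}\,E\sqrt{\kappa_j}\le E\Big(\sum_Qx_Q^2\Big)^{1/2}\le\sqrt2\,E_\sigma E\Big|\sum_Q\sigma_Qx_Q\Big|\le2\sqrt2\,\tau_n .\qedhere
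$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:All}(iii)]
Let $j_n$ be the smallest integer with $2^{j_n(2\beta+d)}\ge2n$. At most $n2^{-2j_n\beta}\le2^{j_nd}/2$ cubes of $\Dcal_{j_n}$ fail to be sparse. Hence
\begin{equation}\label{Eq:Half}
\xi_n\ge\sum_{Q\in\Dcal_{j_n}\text{ sparse}}\ell_Q^{\beta+d}\ge\tfrac12\,2^{-j_n\beta}\gtrsim\eps_n .
\end{equation}
For the upper bound, let $h:=(2/(bn))^{1/(2\beta+d)}$. Every sparse cube of side at least $h$ belongs to $\Bcal_n$. So $\xi_n\le h^\beta+S$, where $S:=\sum_{j:2^{-j}\ge h}\kappa_j2^{-j(\beta+d)}$. By Lemma \ref{Lem:Count},
$$
E\sqrt S\lesssim\tau_n\sum_{j:2^{-j}\ge h}2^{jd/2}\lesssim n^{-1/2}h^{-d/2}\lesssim\eps_n .
$$
Thus $S=O_P(\eps_n^2)$, while $h^\beta\lesssim\eps_n$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo:Resc}}

We compare $L^p$ with $L^2(\mu_n)$ through an inequality that holds for each realisation of the covariates and for all functions simultaneously. This is what makes exponential concentration unnecessary. Let
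$$
r_n:=\Big(\sum_{Q\in\Bcal_n}\ell_Q^{2\beta+d}\Big)^{1/(2\beta+d)}<\infty .
$$

\begin{lemma}\label{Lem:Sampling}
Let $\beta>d/2$ and $p\in[1,2]$. For all $f\in H^\beta$,
$$
\|f\|_{L^p}\lesssim\|f\|_{L^2(\mu_n)}+r_n^{d\gamma}\|f\|_{H^\beta}.
$$
Under Condition \ref{Cond:Erg}, $\Pr(r_n^d>t)\lesssim\tau_n/t$ for all $t>0$. The constants depend only on $d,\beta,b$.
\end{lemma}

\begin{proof}
By additivity, every cube of $\Bcal_n$ has a child in $\Bcal_n$. Let $\Scal:=\Scal(\Bcal_n)$. If $\Scal=\{I\}$, then $r_n\ge2^{-k-1}$ and the inequality is trivial, so assume otherwise.

Let $F$ be the complement in $I$ of the union of the cubes in $\Scal$. By (S1), a dyadic cube that meets $F$ is not in $\Bcal_n$. Since $f$ is uniformly continuous,
$$
\int_Ff^2\,dz\le\frac2b\sum_{Q\in\Dcal_j}\mu_n(Q)\|f\|_Q^2\ \longrightarrow\ \frac2b\|f\|_{L^2(\mu_n)}^2\qquad\text{as }j\to\infty .
$$
For $Q\in\Scal$, (S2) gives $\mu_n(Q_i)\gtrsim|Q|$, so $\inf_{Q_i}f^2\lesssim|Q|^{-1}\int_Qf^2d\mu_n$. By \eqref{Eq:Local},
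$$
\|f\|_Q\lesssim\Big(\frac1{|Q|}\int_Qf^2d\mu_n\Big)^{1/2}+e_Q(f).
$$
As $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$, the last two displays give
$$
\|f\|_{L^p}\lesssim\|f\|_{L^2(\mu_n)}+\Big(\sum_{Q\in\Scal}|Q|\,e_Q(f)^p\Big)^{1/p}.
$$
Write $|Q|^{1/p}e_Q(f)=\ell_Q^{d\gamma}\cdot\ell_Q^{d/2-\beta}e_Q(f)$, and define $q\in[2,\infty]$ by $1/q=1/p-1/2$. By H\"older's inequality and \eqref{Eq:Approx}, the last term is at most a multiple of $\|f\|_{H^\beta}$ times the $\ell^q$-norm of $(\ell_Q^{d\gamma})_{Q\in\Scal}$. Since $d\gamma q=\beta q+d\ge2\beta+d$, that norm is at most
$$
\Big(\sum_{Q\in\Scal}\ell_Q^{2\beta+d}\Big)^{d\gamma/(2\beta+d)}\le(2^{k+1}r_n)^{d\gamma},
$$
because the cubes $Q^*\in\Bcal_n$ are distinct. This proves the first claim.

For the second, Lemma \ref{Lem:Count} shows that the probability that $\kappa_j\ge1$ for some $j$ with $2^{-jd}>t$ is $\lesssim\tau_n/t$. Outside this event,
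$$
r_n^{\beta+d/2}\le\sum_{j:2^{-jd}\le t}2^{-j(\beta+d/2)}\sqrt{\kappa_j}.
$$
Since $\beta>d/2$, the same lemma bounds the mean of the right side by a multiple of $\tau_nt^{\beta/d-1/2}$. Markov's inequality at level $t^{\beta/d+1/2}$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:Resc}(i)]
We first fix $Z^{(n)}$ and prove contraction in $L^2(\mu_n)$. This step follows the usual testing argument for Gaussian priors \cite{vdVvZ08}, in the rescaled form of \cite{MNP21,DG25}.

\smallskip\noindent\emph{Prior mass.} The unit ball of $H^\beta$ has $u$-entropy $\lesssim u^{-d/\beta}$ in supremum norm \cite[Section 3.3]{ET96}. By \cite[Theorem 1.2]{LL99}, this implies $-\log\tilde\Pi(\|w\|_\infty\le u)\lesssim u^{-2d/(2\beta-d)}$ for $0<u\le1$. The RKHS norm of $\tilde\Pi_n$ is equivalent to $\sqrt n\eps_n\|\cdot\|_{H^\beta}$. Taking $u=\sqrt n\eps_n^2$ and then applying the Cameron--Martin bound \cite[Corollary 2.6.18]{GN16}, we find $c_1$ such that
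$$
\tilde\Pi_n(\|w\|_\infty\le\eps_n)\ge e^{-c_1n\eps_n^2},\qquad\tilde\Pi_n(\|w-w_0\|_\infty\le\eps_n)\ge e^{-c_1n\eps_n^2}.
$$
Let $L_n:=\int e^{l_n(\rho)-l_n(\rho_0)}d\Pi_n(\rho)$. For any set $U$ of positive prior mass, Jensen's inequality and the exponential formula for Poisson processes give
\begin{equation}\label{Eq:Evidence}
E^Z_{\rho_0}[1/L_n]\le\frac1{\tilde\Pi_n(U)}\sup_{w\in U}\exp\Big(n\int\frac{(\eta\circ w-\rho_0)^2}{\eta\circ w}\,d\mu_n\Big).
\end{equation}
Take $U=\{\|w-w_0\|_\infty\le\eps_n\}$. Markov's inequality then yields $c_2$ such that $P^Z_{\rho_0}(L_n<e^{-c_2n\eps_n^2})\le e^{-n\eps_n^2}$.

\smallskip\noindent\emph{Sieve.} Let $\Fcal_n:=\{w_1+w_2:\|w_1\|_{H^\beta}\le L,\ \|w_2\|_\infty\le\eps_n\}\subset C(I)$. Borell's inequality \cite[Theorem 2.6.12]{GN16} gives, for some $c>0$ and a large fixed $L$,
$$
\tilde\Pi_n(\Fcal_n^c)\le\exp\big(-(cL-\sqrt{2c_1})^2n\eps_n^2/2\big)\le e^{-(c_2+1)n\eps_n^2}.
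$$
The functions in $\Fcal_n\cup\{w_0\}$ take values in a fixed compact interval, on which $\eta$ is bi-Lipschitz. By the entropy bound, the set
$$
\mathcal V_n:=\{\rho=\eta\circ w:\ w\in\Fcal_n,\ \|\rho-\rho_0\|_{L^2(\mu_n)}>M_1\eps_n\}
$$
splits into at most $e^{c_3n\eps_n^2}$ pieces of diameter at most $c_4\eps_n$ in supremum norm, with $c_3,c_4$ independent of $M_1$.

\smallskip\noindent\emph{Tests.} Take $\rho_1$ in one piece and put $g:=\rho_1-\rho_0$ and $v:=n\|g\|_{L^2(\mu_n)}^2$. The statistic $\int g\,(dY_n-n\rho_0\,d\mu_n)$ has mean zero under $\rho_0$. If $M_1\ge2c_4$, it has mean at least $v/2$ under every $\rho$ in the piece. By \eqref{Eq:Bern}, the test that rejects when the statistic exceeds $v/4$ has both error probabilities at most $2e^{-c_5v}\le2e^{-c_5M_1^2n\eps_n^2}$. Using the maximum of these tests and Fubini's theorem, the $P^Z_{\rho_0}$-expected posterior mass of $\{w\notin\Fcal_n\}\cup\{\rho\in\mathcal V_n\}$ is at most
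$$
e^{-n\eps_n^2}+2e^{(c_3-c_5M_1^2)n\eps_n^2}+e^{c_2n\eps_n^2}\big(e^{-(c_2+1)n\eps_n^2}+2e^{-c_5M_1^2n\eps_n^2}\big)\le6e^{-n\eps_n^2},
$$
provided $M_1$ is large.

\smallskip\noindent\emph{Conclusion.} Outside that set, $w=w_1+w_2$ with $\|w_2\|_\infty\le\eps_n$, $\|w_1-w_0\|_{H^\beta}\le L+R$ and $\|w_1-w_0\|_{L^2(\mu_n)}\lesssim\eps_n$. Lemma \ref{Lem:Sampling}, applied to $w_1-w_0$, gives
$$
\|\rho-\rho_0\|_{L^p}\lesssim\|w-w_0\|_{L^p}\lesssim\eps_n+r_n^{d\gamma}.
$$
By the same lemma, $\Pr(r_n^d>K\tau_n)\lesssim1/K$. Integrating over $Z^{(n)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:Resc}(ii)]
It suffices to prove the lower bound for each of the two terms separately.

The term $\eps_n$ is a lower bound for every field. Apply Lemma \ref{Lem:Assouad} with $\Acal=\Dcal_{j_n}$ and $\Mcal$ its sparse cubes, and use \eqref{Eq:Half} and $\|\cdot\|_{L^p}\ge\|\cdot\|_{L^1}$. Here $\|w_\sigma\|_{L^2}\lesssim c_02^{-j_n\beta}$ and $\|w_\sigma\|_{H^m}\lesssim c_02^{j_n(m-\beta)}$. By interpolation, $\|w_\sigma\|_{H^\beta}\le R$ for small $c_0$.

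For the second term we construct the field. Choose disjoint cubes $B_j^+,B_j^-\subset I$, $j\ge1$, each of volume $\omega_j:=\omega2^{-aj}$. This is possible for small $\omega>0$, because the sides are summable. For $j\ge0$, take independent Poisson--Voronoi tessellations of $\R^D$ with intensities $2^{-j}$. Mark the cells of level $0$ with independent uniform points of $I$, and the cells of each level $j\ge1$ with independent fair signs. Let $U(x)$ and $S_j(x)$ be the marks at $x$.

If $U(x)\in B_j^{-S_j(x)}$ for some $j$, let $Z(x)$ be the corresponding point of the translate $B_j^{S_j(x)}$. Otherwise let $Z(x):=U(x)$. This field is a translation-equivariant function of an independently marked homogeneous Poisson process, so it is stationary and ergodic.

Given the signs, $Z(x)$ falls in a set $A$ with probability $|A|+\sum_jS_j(x)t_j(A)$, where $t_j(A):=|A\cap B_j^+|-|A\cap B_j^-|$ satisfies $|t_j(A)|\le\omega_j$. Hence $Z(x)$ is uniform.

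Let $\pi_j$ be the probability that $x$ and $y$ share a cell at level $j$. On that event, one of the open balls of radius $|x-y|/2$ centred at $x$ and $y$ contains no nucleus. So $\pi_j\le2\exp(-c2^{-j}|x-y|^D)$. Given that $x$ and $y$ lie in different cells at level $0$, the probability of $\{Z(x)\in A,\ Z(y)\in A'\}$ equals $|A||A'|+\sum_{j\ge1}\pi_jt_j(A)t_j(A')$. Therefore
$$
\alpha(x,y)\le\pi_0+\sum_{j\ge1}\pi_j\omega_j^2\lesssim(1+|x-y|)^{-2aD},
$$
and \eqref{Eq:TwoPoint} gives Condition \ref{Cond:Erg} with $\tau_n\lesssim n^{-a}$.

For $n\ge2$, choose $j$ with $n\le2^j<2n$. Let $q>0$ be the probability that $[-1/2,1/2]^D$ lies in a single cell of a unit-intensity tessellation. By scaling, $S_j=+1$ throughout $\Wcal_n$ with probability at least $q/2$. Hence $\Pr(\mu_n(B_j^-)=0)\ge q/2$.

Let $\ell:=\omega_j^{1/d}$, and compare $w=0$ with $w'=c_0\ell^{\beta-d/2}\psi_{B_j^-}$. For small $c_0$, both lie in the Sobolev ball. The two intensities are at $L^p$-distance $\gtrsim\ell^{d\gamma}\simeq n^{-a\gamma}$, and the two laws of the data coincide on the event $\{\mu_n(B_j^-)=0\}$. So under one of the two laws, any estimator errs by at least half this distance with probability at least $q/4$.
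\end{proof}

\begin{proof}[Proof of Remark \ref{Rem:Fail}]
A sparse cube satisfies $v_n\ell_Q^{2\beta+d}<1$, which gives the bound on $\xi_n$. By Fernique's theorem, $\tilde\Pi_n(\|w\|_\infty>u)\lesssim e^{-cu^2v_n^2}$ for all $u>0$. Hence $U:=\{\|w\|_\infty\le1,\ |w(0)|\le n^{-1/2}\}$ has prior mass $\gtrsim\eps_n$ for large $n$. Since $w_0(0)=0$, \eqref{Eq:Evidence} gives $E_{\rho_0}^Z[1/L_n]\le e^{Cv_n}$. The expected posterior mass of $\{\|w\|_\infty>u\}$ is therefore $\lesssim e^{-v_n}+e^{(C+1)v_n-cu^2v_n^2}$, which tends to zero for every $u>0$. So the posterior concentrates at the constant function $1\ne\rho_0$.
\end{proof}

\end{document}
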